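# The Price of Finiteness: Optimal Spreading for Finite Aggregation against Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite Aggregation defends against data poisoning by spreading each of $kd$ data partitions to $d$ of $kd$ base classifiers. Its training cost is proportional to $d$. Its idealized limit, Infinite Aggregation, tolerates about $k\ln(1+\gamma)$ poisons at vote margin $\gamma$. In this work, we ask how close the **best possible spreading hash** comes to this limit. We show that the shortfall is $k\,d^{-1/2+o(1)}$ poisons, up to an additive constant. A simple random hash attains this rate, and a polynomial-time attack shows that no hash improves the exponent. For hashes with small overlaps, the attack gains $\Omega(k\sqrt{\ln d/d})$ poisons, which is optimal up to a constant factor. The attack rests on a new way to round fractional covers. The same rounding shows that the approximation threshold of Maximum Coverage with sets of size at most $d$ is $1-1/e+d^{-1/2+o(1)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

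## 1 Introduction

Training sets are often gathered from sources that nobody can vet. In the general poisoning threat model, an adversary inserts or removes a bounded number of training samples to change a target prediction. A certified defense proves, for each prediction, that no attack below a certain size succeeds.

Deep Partition Aggregation (DPA) (Levine & Feizi, 2021) obtains such proofs by voting over $k$ classifiers trained on disjoint data. Finite Aggregation (Wang et al., 2022) trains $d$ times as many classifiers on overlapping subsets of the same size, and a spreading hash decides which classifiers share which data. Wang et al. choose this hash pseudo-randomly. They observe that certificates improve with $d$, and they identify the limit $d\to\infty$ as Infinite Aggregation.

In this work, we ask whether a cleverer hash could reach that limit at a lower cost. Random constructions typically have errors of order $d^{-1/2}$, while algebraic designs often do much better. Standard rounding arguments leave room for a hash whose relative shortfall is $O(1/d+1/k)$. Such a hash would reduce the required spreading degree quadratically.

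We show that no such hash exists. The main difficulty is that a hash may be built so that all small groups of partitions overlap in almost exactly the same way, which leaves the attacker nothing to exploit. Our attack therefore **creates** irregularity with random poisons, and then responds to it.

Our contributions are the following:

- We determine the exponent of the trade-off between efficiency and robustness in Finite Aggregation. Coming within $\delta k$ poisons of Infinite Aggregation takes $d=\delta^{-2+o(1)}$ when $k$ is large.
- We prove a **rounding theorem** that beats independent rounding by $d^{-1/2-o(1)}$ for sets of size at most $d$, with no assumption on how the sets intersect.
- We give a $(1-1/e+d^{-1/2-o(1)})$-approximation for **Maximum Coverage** with sets of size at most $d$, together with a hardness result of the same exponent.

## 2 Related Work

**Aggregation-based Certificates.** Stochastic aggregation is analyzed by Jia et al. (2021) and Chen et al. (2020). Chen et al. (2022) and Hammoudeh & Lowd (2023) certify given overlapping ensembles through integer programs, and the latter relate certification to partial set cover. We use that relation and optimize over the ensemble itself. Rezaei et al. (2023) change the voting rule, and Mohgaonkar et al. (2026) use the internals of the base classifiers. Our results concern the plurality vote with black-box base classifiers.

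**Maximum Coverage.** With a budget of $k$ sets, the greedy algorithm achieves the ratio $1-(1-1/k)^k$ (Nemhauser et al., 1978), and $1-1/e$ is optimal in general (Feige, 1998). If each element lies in at most $w$ sets, pipage rounding achieves $1-(1-1/w)^w$ (Ageev & Sviridenko, 2004). For Finite Aggregation, these give relative shortfalls of order $1/k$ and $1/d$. Better ratios are known for very small sets (Caragiannis & Monaco, 2013). We know of no earlier advantage near $d^{-1/2}$ for general sets of size $d$.

**Beating Random Assignments.** For constraint satisfaction problems of degree $d$, Håstad (2000) obtains an advantage of order $1/d$. Barak et al. (2015) improve this to $1/\sqrt d$ for odd parity constraints and for triangle-free instances. From them we borrow the idea of randomizing one part of a solution and fitting another part to it. Their theorems do not apply here, because we face arbitrary overlaps and a budget constraint. Our hardness proof combines Feige's gadget with sparsification in the style of Trevisan (2001).

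## 3 Optimal Spreading for Finite Aggregation

### 3.1 Notation and Background

**Notation:** There are $kd$ partitions and $kd$ base classifiers, with $k\ge2$. A spreading hash $h$ sends partition $j$ to a set $F_j$ of $d$ classifiers, its *footprint*. As in Wang et al. (2022), hashes are balanced: every classifier lies in exactly $d$ footprints.

For a test input, let $z=(z_u)$ be the votes and $c$ the winning class. The *margin* $\gamma$ is the lead of $c$ over the runner-up, divided by $kd$.

**Definition 1 (Exact Radius).** The radius $r(h,z)$ is the largest $r$ such that the prediction survives arbitrary changes to the votes in any $r$ footprints.

Suppose that every partition can receive a new sample. Then $r(h,z)$ is the best certificate valid for all base learners with votes $z$, since such a learner may output a rival class whenever it sees an inserted sample.

For a rival class $c'$ and a collection $T$ of partitions, put
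$$\omega_u=1+\mathbb 1[z_u=c]-\mathbb 1[z_u=c'],\qquad \Phi(T)=\sum_{u\notin\bigcup_{j\in T}F_j}\omega_u .$$
After poisoning $T$, the worst-case lead of $c$ over $c'$ is exactly
$$\Phi(T)-kd. \tag{1}$$

**Finite Aggregation (Wang et al., 2022):** Their certificate adds up the weights of the heaviest footprints and ignores overlaps between them. Against the runner-up, the average footprint has weight $(1+\gamma)d$. The certificate is therefore at most $k\gamma/(1+\gamma)$.

### 3.2 Proposed Design

**Definition 2 (Layered Spreading).** Arrange the classifiers in $d$ layers of size $k$. Independently in each layer, divide the $kd$ partitions uniformly at random into $k$ groups of size $d$, one group per classifier.

**Theorem 1 (Layered Spreading against Data Poisoning).** *Fix votes $z$ with margin $\gamma$. With probability at least $1-(ed)^{-k}$, the layered hash satisfies*
$$r(h,z)\ge k\left(\ln(1+\gamma)-6\sqrt{\frac{\ln(ed)}{d}}\right)-2 .$$

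Any $r$ footprints miss about an $e^{-r/k}$ fraction of the total weight $(1+\gamma)kd$. By (1), the prediction survives while $(1+\gamma)e^{-r/k}>1$. The proof, a standard union bound, is in Appendix A.

### 3.3 Limits of Certified Robustness

We measure the overlaps of a hash by
$$\kappa(h)=\frac1{kd^4}\sum_{i,j}|F_i\cap F_j|^2 .$$
This is the average fraction of a footprint shared by two random partitions of a random classifier. By Cauchy–Schwarz, $\kappa(h)\ge1/k$.

**Theorem 2 (The Price of Finiteness).** *For all $\gamma_0>0$ and $\varepsilon\in(0,1/4)$ there are $\beta>0$ and $d_0$ with the following property. For all $d\ge d_0$ and $k\ge2$, every balanced hash $h$, and all votes $z$ with margin $\gamma\ge\gamma_0$,*
$$r(h,z)\le k\left(\ln(1+\gamma)-d^{-1/2-\varepsilon}\right).$$
*If $\kappa(h)\le d^{-1/2-\varepsilon}$, then moreover*
$$r(h,z)\le k\left(\ln(1+\gamma)-\beta\sqrt{\frac{\ln d}{d}}\right).$$
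*In both cases, a successful set of partitions whose size exceeds the bound by at most one can be found in randomized polynomial time.*

Theorem 2 is our main result. Appendix B derives it from the following statement about arbitrary set systems.

**Theorem 3 (Beating Independent Rounding).** *For all $\alpha\in(0,1]$ and $\varepsilon\in(0,1/4)$ there are $\beta\in(0,\alpha/4000]$ and $d_0$ with the following property for $d\ge d_0$.*

*Let $F_1,\dots,F_n$ be sets of size at most $d$, with masses $x_j\ge0$ of total $m\ge d^{1/2+\varepsilon}$. Write $X_u=\sum_{j:u\in F_j}x_j$. Let $E$ be a nonempty set of elements with $X_u\in[\alpha,1]$ and weights $\omega_u\in[1,2]$. Put*
$$\kappa=\frac1{d|E|}\sum_{i,j}x_ix_j|F_i\cap F_j\cap E|^2,\qquad 
\delta=\begin{cases}\beta\kappa&\text{if }\kappa>d^{-1/2-\varepsilon},\\ \beta\sqrt{\ln d/d}&\text{otherwise.}\end{cases}$$
*Then one can sample in polynomial time a multiset $T$ of these sets such that:*

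*(a) $\mathbb E|T|=m$ and $\mathbb E\big[|T|\,\mathbb 1[|T|>3m/2]\big]\le\delta m/4$;*

*(b) every element $u$, in $E$ or not, is covered with probability at least $1-e^{-0.99X_u}$;*

*(c) the expected uncovered weight in $E$ is at most $\sum_{u\in E}\omega_ue^{-X_u}-\delta|E|$.*

The sum in (c) is what independent Poisson rounding leaves uncovered. We sketch the improvement here and prove it in Appendix C.

When overlaps are large, a random round leaves whole regions under-covered. A second round that favors those regions gains $\Omega(\kappa)$ per element.

When overlaps are small, we run $J$ random rounds and multiply their fluctuations at each element. Taking this product raises the correlations between elements to the power $J$, so for a suitable $J$ it resembles independent noise. Summing the noise over $F_i\cap F_j$ gives a signed score for each pair of sets.

We then run one more random round. The final round favors sets that have low total score against it. The preference is exponential, so it reaches sets that are $\Omega(\sqrt{\ln d})$ standard deviations better than average. A count of 4-cycles shows that the favored sets do not overlap enough to cancel the gain.

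### 3.4 Practical Details

**The choice of $h$.** Wang et al. use $F_j=j+R$ for a random $d$-subset $R$ of $\mathbb Z_{kd}$. For fixed $d$ and $k\to\infty$, almost every such $R$ covers $\mathbb Z_{kd}$ with $(1+o(1))k$ translates (Bollobás et al., 2011). Assign each classifier to one of these translates and poison the heaviest ones. This shows that $r(h,z)\le(1+o(1))k\gamma/(1+\gamma)$. In this regime, with $d$ large, layered spreading improves the exact radius of a unanimous vote by a factor approaching $2\ln2$.

**When the logarithm is sharp.** In the layered hash, two distinct footprints share a binomial number of classifiers with mean at most $d/k$. Hence $\mathbb E\kappa(h)\le2/d+1/k$. If $k\ge d^{1/2+2\varepsilon}$, Theorems 1 and 2 show that its shortfall is $\Theta(k\sqrt{\ln d/d})$ with high probability.

**Limitations.** Our results are asymptotic, and the constants give no useful numbers at $d\le32$. Theorem 1 fixes the votes before the hash is drawn. This is harmless for unanimous votes, but the votes of a particular learner may correlate with the hash. Theorem 2 has no such restriction.

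## 4 Analysis and Extension

### 4.1 Relating to Infinite Aggregation

Infinite Aggregation votes over all subsets of the training set, with each sample included independently with probability $1/k$. The next statement justifies our benchmark. It is an elementary calculation of the kind used in bagging certificates, and we claim no novelty for it.

**Theorem 4 (Exact Radius of Infinite Aggregation).** *At margin $\gamma>0$, let $r_\infty=\ln(1+\gamma)/\ln\frac k{k-1}$. Fewer than $r_\infty$ insertions and removals cannot change the prediction. More than $r_\infty$ insertions change it for some base learner with the same behavior on clean subsets.*

The proof is in Appendix D. Since $0\le k\ln(1+\gamma)-r_\infty\le1$, Theorems 1 and 2 give, for $\gamma\ge\gamma_0$ and $d\ge d_0$,
$$k\,d^{-1/2-\varepsilon}-1\;\le\; r_\infty-\max_h r(h,z)\;\le\;6k\sqrt{\frac{\ln(ed)}d}+2 .$$
In particular, matching Infinite Aggregation to within $O(1)$ poisons takes $k^{3+o(1)}$ base classifiers.

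### 4.2 Relating to Maximum Coverage

In Maximum Coverage, one selects $k$ sets from a given family to maximize the size of their union.

**Theorem 5 (Maximum Coverage with Small Sets).** *Consider instances whose sets have size at most $d$.*

1. *For every $\varepsilon>0$ and all sufficiently large $d$, there is a randomized polynomial-time $(1-1/e+d^{-1/2-\varepsilon})$-approximation. The guarantee holds relative to the linear programming relaxation.*
2. *There is an absolute constant $C$ such that, for every sufficiently large fixed $d$, no randomized polynomial-time $(1-1/e+C\sqrt{\ln d/d})$-approximation exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof is in Appendix E. No bound is assumed on the number of sets containing an element.

## 5 Conclusion

In this work, we show that Finite Aggregation falls short of Infinite Aggregation by $k\,d^{-1/2+o(1)}\pm O(1)$ poisons under the best spreading hash. Random layers already achieve this rate. The same exponent governs Maximum Coverage with small sets. We do not know whether the sharp order $\sqrt{\ln d/d}$ holds for every hash. Our rounding gives it unless the overlap parameter $\kappa$ lies between $d^{-1/2-\varepsilon}$ and $\sqrt{\ln d/d}$.

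## A Proof of Theorem 1

**Proof:** Put $\Lambda=\ln(1+\gamma)$, $\nu=5\sqrt{\ln(ed)/d}$ and $k'=k-k/d-1$. We may assume that the claimed bound is positive, so that $k'>0$ and $\Lambda>\nu$. The integer $r=\lfloor k'(\Lambda-\nu)\rfloor\le k$ is at least the claimed bound.

Fix a rival class and a set $T$ of $r$ partitions. Each classifier avoids $T$ with probability
$$\prod_{t<r}\Big(1-\frac d{kd-t}\Big)\ge\Big(1-\frac1{k'+1}\Big)^r\ge e^{-r/k'}.$$
The total weight is at least $(1+\gamma)kd$, so $\mathbb E\Phi(T)\ge e^\nu kd>(1+\nu)kd$.

Reveal the groups of the members of $T$ one at a time, layer by layer. There are at most $kd$ steps. Two outcomes of a step can be coupled by swapping the current partition with an unrevealed one. The swap uncovers at most one classifier and covers at most one, so it changes $\Phi(T)$ by at most 2. Azuma's inequality gives
$$\Pr[\Phi(T)\le kd]\le e^{-\nu^2kd/8}\le(ed)^{-3k}.$$
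There are at most $(ed)^k$ sets $T$, and at most $kd\le(ed)^k$ distinct weight vectors. A union bound and (1) finish the proof. $\square$

## B Proof of Theorem 2

We first convert a budget that holds in expectation into a hard budget. Let $\mathrm{cov}(T)$ denote the weight covered by $T$.

**Lemma 1.** *Suppose that, for some $V>0$ and every multiset $T$,*

- *some set adds at least $(V-\mathrm{cov}(T))/k$ to the covered weight, and*
- *$\mathrm{cov}(T)\le V\max(1,|T|/k)$.*

*Let a random $T$ satisfy Theorem 3(a) and $\mathbb E\,\mathrm{cov}(T)\ge V(1-e^{-m/k}+\delta/2)$. Let $r\in[3m/2,k]$ be an integer. Then, with probability at least $\delta/8$, we have $|T|\le r$ and the greedy extension of $T$ to $r$ sets covers at least $V(1-e^{-r/k}+\delta/22)$.*

**Proof:** Let $W=e^{-|T|/k}-1+\mathrm{cov}(T)/V$. Jensen's inequality gives $\mathbb EW\ge\delta/2$. If $|T|>3m/2$, then $W\le|T|/m$, so this event contributes at most $\delta/4$ to $\mathbb EW$. Otherwise $W\le1$.

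Hence, with probability at least $\delta/8$, both $|T|\le3m/2$ and $W\ge\delta/8$. In that case $0\le1-\mathrm{cov}(T)/V\le e^{-|T|/k}-\delta/8$. Each greedy step multiplies $1-\mathrm{cov}/V$ by at most $e^{-1/k}$, so its final value is at most $e^{-r/k}-\delta/(8e)$. $\square$

**Proof of Theorem 2:** Let $c'$ be the runner-up. Put $\Lambda=\ln(1+\gamma)$, $\alpha=\frac12\ln(1+\gamma_0)$, and $V=(1+\gamma)kd$, the total weight. Both conditions of Lemma 1 hold, the first because $h$ is balanced. By (1), an attack $T$ succeeds if $\Phi(T)<e^{-\Lambda}V$.

Set $x_j=\Lambda/(2d)$. Then $X_u=\Lambda/2\in[\alpha,1]$ and $m=k\Lambda/2$.

Suppose first that $m<d^{1/2+\varepsilon/2}$. After $r$ greedy steps, $\Phi\le(1-1/k)^rV$. Therefore
$$r(h,z)\le\frac{\Lambda}{\ln\frac k{k-1}}\le\Lambda\Big(k-\frac12\Big)=k\Big(\Lambda-\frac{\Lambda^2}{4m}\Big),$$
which implies the first bound for large $d$. This case cannot occur for large $d$ when $\kappa(h)\le d^{-1/2-\varepsilon}$, because $k\ge1/\kappa(h)$.

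Otherwise, apply Theorem 3 with $\varepsilon/2$ and $E=\{u:\omega_u>0\}$. Since $|E|\ge V/2$, Lemma 1 applies with $r=\lceil k(\Lambda-\delta/23)\rceil\in[3m/2,k]$. It produces at most $r$ partitions with
$$\Phi/V\le e^{-\Lambda+\delta/23}-\delta/22<e^{-\Lambda}.$$
Thus $r(h,z)\le k(\Lambda-\delta/23)$.

We always have $\delta\ge\beta d^{-1/2-\varepsilon/2}$, which gives the first bound. Also $|E|\ge kd/2$ implies $\kappa\le\kappa(h)$, which gives the second after renaming $\beta$. An attack is found after $O(1/\delta)$ attempts on average. $\square$

## C Proof of Theorem 3

In the formulas below, $F_j$ stands for $F_j\cap E$, and $j\ni u$ means $u\in F_j$. Put
$$o_{ij}=|F_i\cap F_j|,\qquad q_{uv}=\sum_{j\ni u,v}x_j\le1 .$$
Double counting gives
$$\sum_{i,j}x_ix_jo_{ij}^2=\sum_{u,v}q_{uv}^2=d\kappa|E|. \tag{2}$$

A *round* with intensities $y_j$ takes an independent $\mathrm{Poisson}(y_j)$ number of copies of each set. For such a round $T'$,
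$$\mathbb E\prod_{i\in T'}\phi(i)=\exp\sum_iy_i(\phi(i)-1). \tag{3}$$
We ignore the negligible error from sampling with finite precision. We use $e^{-y}\le1-y+y^2$ for $y\ge-1$, and we take $d$ large in terms of $\alpha$ and $\varepsilon$.

### C.1 Large Overlaps

Suppose that $\kappa>d^{-1/2-\varepsilon}$. Run a round with intensities $x_j/2$, and let $I_u$ indicate that it misses $u$. Put
$$g_j=\sum_{u\in F_j}\omega_ue^{-X_u/2}\big(I_u-e^{-X_u/2}\big).$$
Then $\mathbb Eg_j=0$ and $|g_j|\le2d$. Run a second round with intensities $\frac{x_j}2\big(1+\frac{g_j}{100d}\big)$, and let $T$ consist of both rounds.

Property (b) and $\mathbb E|T|=m$ are immediate. Also, $|T|$ is stochastically dominated by $\mathrm{Poisson}(1.01m)$. The tail in (a) is therefore $e^{-\Omega(m)}$, which suffices because $\delta m\ge\beta$.

Let $Y_u=\sum_{j\ni u}x_jg_j/(100d)$. Element $u$ stays uncovered with probability $\mathbb E[I_ue^{-X_u/2-Y_u/2}]$. The expected uncovered weight is thus at most
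$$\sum_u\omega_ue^{-X_u}-\frac1{200d}\sum_jx_j\mathbb Eg_j^2+\frac12\sum_u\mathbb EY_u^2 .$$
By Cauchy–Schwarz, $\sum_uY_u^2\le\sum_jx_jg_j^2/(10^4d)$. By (2),
$$\sum_jx_j\mathbb Eg_j^2=\sum_{u,v}q_{uv}\,\omega_u\omega_v\,e^{-X_u-X_v}\big(e^{q_{uv}/2}-1\big)\ge\frac{d\kappa|E|}{2e^2}.$$
The net gain is at least $\kappa|E|/4000$, which proves (c).

### C.2 Small Overlaps

Suppose that $\kappa\le d^{-1/2-\varepsilon}$, and put $L=d^{\varepsilon/20}$.

**Step 1: Choosing the number of rounds.** Let $R_s(u)=\sum_{v\in E}q_{uv}^s$. This is nonincreasing in $s$, and $\alpha^s\le R_s(u)\le d$ for $s\ge1$.

Let $n_0=\lceil40/\varepsilon\rceil$. For every $u$, some $s\in\{50\cdot3^\ell:0\le\ell<n_0\}$ satisfies $R_s(u)\le LR_{3s}(u)$. Otherwise $R_{50}(u)$ would exceed a positive constant times $L^{n_0}\ge d^2$. Fix a value of $s$ that works on a set $E'$ with $|E'|\ge|E|/n_0$, and put
$$J=2s+1,\qquad p=\frac1{J+2}<0.01,\qquad\theta^2=\frac{\alpha^{J+1}\ln L}{2d}.$$
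Note that $J$ is bounded in terms of $\varepsilon$. Since $J+2\le3s$, we have $R_s(u)\le LR_{J+2}(u)$ on $E'$.

For $u\in F_j\cap E'$, define
$$V_{uj}=\sum_{v\in F_j}q_{uv}^{J+1},\qquad t_{uj}=\begin{cases}1/V_{uj}&\text{if }R_{J+2}(u)\le L,\\1/R_{J+2}(u)&\text{otherwise.}\end{cases}$$
We have $\alpha^{J+1}\le V_{uj}\le R_s(u)$ and $\sum_{j\ni u}x_jV_{uj}=R_{J+2}(u)$. In both cases it follows that
$$\sum_{j\ni u}x_jt_{uj}V_{uj}\ge\alpha,\qquad t_{uj}^2V_{uj}\le\alpha^{-J-1},\qquad t_{uj}\le\tau_u:=\frac{L^3}{R_s(u)}\le L^4. \tag{4}$$

**Step 2: The sampler.** Run $J+1$ independent rounds with intensities $px_j$. Let $N_u^\ell$ count the sets of round $\ell$ that contain $u$. From the first $J$ rounds, define
$$\xi_u=\prod_{\ell=1}^J(pX_u-N_u^\ell),\qquad a_{ij}=\theta\sum_{u\in F_i\cap F_j\cap E'}t_{uj}\xi_u,$$
$$b_{ij}=a_{ij}\,\mathbb 1\big[o_{ij}\le\sqrt d/L^6\big],\qquad\Gamma_{jj'}=\sum_ix_ib_{ij}b_{ij'} .$$
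Let $Z_j=\max_{u\in F_j}|\xi_u|/L$, with $Z_j=0$ if $F_j$ is empty. By (4), $|b_{ij}|\le\theta\sqrt d\,Z_j/L\le Z_j$.

Call $j$ *tame* if $Z_j\le1$ and $\Gamma_{jj}\le\ln L$. Put $\tilde b_{ij}=b_{ij}$ for tame $j$, and $\tilde b_{ij}=0$ otherwise. With $T'$ denoting round $J+1$, let
$$\eta_j=\exp\Big(p\sum_ix_i\tilde b_{ij}\Big)\prod_{i\in T'}(1-\tilde b_{ij})\ge0 .$$
Run a final round with intensities $px_j\eta_j$, and let $T$ consist of all $J+2$ rounds.

Write $\mathbb E'$ for expectation conditional on the first $J$ rounds. By (3), $\mathbb E'\eta_j=1$, so $\mathbb E|T|=m$. The first $J+1$ rounds alone give (b).

If $j$ and $j'$ are both tame, then (3) gives $\mathbb E'[\eta_j\eta_{j'}]=e^{p\Gamma_{jj'}}$, and $|\Gamma_{jj'}|\le\ln L$ by Cauchy–Schwarz. Otherwise one of the two factors equals 1. In all cases,
$$\big|\mathbb E'[(\eta_j-1)(\eta_{j'}-1)]\big|\le L|\Gamma_{jj'}|. \tag{5}$$

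**Step 3: Counting 4-cycles.** We claim that
$$\sum_{j,j'}x_jx_{j'}\mathbb E\Gamma_{jj'}^2\le\frac{L^{16}\kappa|E|}d,\qquad\sum_jx_j\operatorname{Var}\Gamma_{jj}\le\frac{L^{16}\kappa|E|}d. \tag{6}$$

For $u_1,\dots,u_4\in E'$, abbreviate $q_{12}=q_{u_1u_2}$, $\xi_1=\xi_{u_1}$, and so on. Put
$$\pi_1=q_{12}q_{34},\quad\pi_2=q_{13}q_{24},\quad\pi_3=q_{14}q_{23},\quad\pi_0=\sum_{j\ni u_1,u_2,u_3,u_4}x_j,$$
and let $\Pi=\pi_0+\pi_1+\pi_2+\pi_3$. Each of the four terms is at most 1, and $\pi_0^2\le\min(\pi_1,\pi_2,\pi_3)$.

All cumulants of a Poisson variable equal its mean, so
$$\mathbb E[\xi_1\xi_2]=(pq_{12})^J,\qquad\mathbb E[\xi_1\xi_2\xi_3\xi_4]=\big(p\pi_0+p^2(\pi_1+\pi_2+\pi_3)\big)^J\le\Pi^{J-1},$$
$$0\le\operatorname{Cov}(\xi_1\xi_2,\xi_3\xi_4)\le J(\pi_0+\pi_2+\pi_3)\Pi^{J-1}.$$

Write $\langle f\rangle=\sum_{u_1,\dots,u_4\in E'}\tau_1\tau_2\tau_3\tau_4\,f$. When we expand the sums in (6), every term is nonnegative. We may therefore drop the indicator in $b_{ij}$ and replace $t_{uj}$ by $\tau_u$.

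The first sum is then at most $\theta^4\langle\pi_1\pi_2\Pi^{J-1}\rangle$. Here $\pi_1$ comes from summing over $j$ and $j'$, and $\pi_2$ from the inner indices of the two copies of $\Gamma_{jj'}$. Likewise, the second sum is at most
$$J\theta^4\big\langle\pi_0\pi_1(\pi_0+\pi_2+\pi_3)\Pi^{J-1}\big\rangle\le J\theta^4\big\langle\pi_1(2\pi_2+\pi_3)\Pi^{J-1}\big\rangle=3J\theta^4\big\langle\pi_1\pi_2\Pi^{J-1}\big\rangle,$$
where the equality holds by symmetry.

Since $J-1=2s$, we have $\Pi^{J-1}\le4^{2s}(\pi_1^s+\pi_2^s+\pi_3^s)$. Using symmetry again,
$$\langle\pi_1\pi_2\Pi^{J-1}\rangle\le3\cdot4^{2s}\langle\pi_1^s\pi_2\rangle=3\cdot4^{2s}\operatorname{tr}(HQHQ),$$
where $H=(\tau_u\tau_vq_{uv}^s)$ and $Q=(q_{uv})$ are indexed by $E'$.

The matrix $H$ is symmetric and nonnegative, and its row sums are at most $L^7$ by (4). Hence, by (2),
$$\operatorname{tr}(HQHQ)\le\|H\|_{\rm op}^2\|Q\|_F^2\le L^{14}d\kappa|E|.$$
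Since $\theta^4\le(\ln L)^2/d^2$, this proves (6).

**Step 4: Few sets fail to be tame.** By (4) and the inequality $t_{uj}t_{vj}\le(t_{uj}^2+t_{vj}^2)/2$,
$$\mathbb E\Gamma_{jj}\le\theta^2\sum_{u\in F_j\cap E'}t_{uj}^2V_{uj}\le\tfrac12\ln L .$$
Chebyshev's inequality gives $\Pr[\Gamma_{jj}>\ln L]\le\operatorname{Var}\Gamma_{jj}$.

Each $\xi_u$ is a product of $J$ independent centered Poisson variables with parameters at most 1. For $\ell=\lceil60/\varepsilon\rceil$, its $\ell$-th absolute moment is therefore bounded by a constant, and
$$\mathbb E\big[Z_j\mathbb 1[Z_j>1]\big]\le dL^{-\ell}\max_u\mathbb E|\xi_u|^\ell\le1/d .$$
Combining these bounds with (6) and $\sum_jx_j|F_j|\le|E|$ yields
$$\sum_jx_j|F_j|\,\mathbb E\big[Z_j\mathbb 1[j\text{ is not tame}]\big]\le(L^{16}\kappa+1/d)|E|. \tag{7}$$

**Step 5: Separating gain from loss.** Let $I_v$ indicate that the first $J$ rounds miss $v$, and let $I'_v$ indicate that round $J+1$ misses it. Put $Y_v=\sum_{j\ni v}x_j(\eta_j-1)\ge-1$. Element $v$ stays uncovered with probability
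$$\mathbb E\big[I_vI_v'e^{-pX_v-pY_v}\big]\le e^{-X_v}-pe^{-pX_v}\mathbb E[I_vI'_vY_v]+p^2\mathbb EY_v^2 .$$

For the quadratic term, (5), Cauchy–Schwarz, (2) and (6) give
$$\sum_v\mathbb EY_v^2\le L\sum_{j,j'}x_jx_{j'}o_{jj'}\mathbb E|\Gamma_{jj'}|\le L^9\kappa|E| .$$
For the linear term, (3) gives
$$\mathbb E'[I'_v\eta_j]=e^{-pX_v}\exp\Big(p\sum_{i\ni v}x_i\tilde b_{ij}\Big)\ge e^{-pX_v}\Big(1+p\sum_{i\ni v}x_i\tilde b_{ij}\Big).$$
The expected uncovered weight is therefore at most
$$\sum_v\omega_ve^{-X_v}-G(\tilde b)+L^9\kappa|E|, \tag{8}$$
where, for a random array $f$,
$$G(f)=p^2\sum_v\omega_ve^{-2pX_v}\sum_{i,j\ni v}x_ix_j\,\mathbb E[I_vf_{ij}].$$

**Step 6: Bounding the gain.** Given that round $\ell$ misses $v$, the mean of $pX_u-N_u^\ell$ is $pq_{uv}$. Thus $\mathbb E[I_v\xi_u]=e^{-JpX_v}(pq_{uv})^J$. By (4),
$$G(a)=\theta p^{J+2}\sum_{u\in E'}\sum_{j\ni u}x_jt_{uj}\sum_{v\in F_j}\omega_ve^{-X_v}q_{uv}^{J+1}\ge\frac{\alpha p^{J+2}}{e\,n_0}\,\theta|E| .$$

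Since $t_{uj}\sum_vq_{uv}^J\le L^3$, the pair $(i,j)$ contributes at most $\theta L^3x_ix_jo_{ij}$ to $G(a)$. Every pair discarded in $b$ satisfies $o_{ij}\le L^6o_{ij}^2/\sqrt d$. By (2),
$$G(a)-G(b)\le\theta L^9\sqrt d\,\kappa|E|\le L^{10}\kappa|E| .$$
Finally, $|b_{ij}|\le Z_j$ and (7) give $|G(b)-G(\tilde b)|\le(L^{16}\kappa+1/d)|E|$.

The errors, including the one in (8), total at most $(L^{17}\kappa+1/d)|E|=o(d^{-1/2})|E|$. Meanwhile $G(a)$ is at least a constant times $|E|\sqrt{\ln d/d}$, with the constant depending only on $\alpha$ and $\varepsilon$. This proves (c) for small enough $\beta$.

**Step 7: The size of $T$.** We have $|E|\le dm/\alpha$. By (5), Cauchy–Schwarz and (6),
$$\operatorname{Var}\Big(\sum_jx_j\eta_j\Big)\le L^9m\sqrt{\kappa m/\alpha}.$$
Separating the last round from the others gives
$$\frac{\operatorname{Var}|T|}{m^2}\le\frac2m+2L^9\sqrt{\frac\kappa{\alpha m}}=o(d^{-1/2}).$$
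Since $t\le6(t-m)^2/m$ for $t>3m/2$, property (a) follows. $\square$

## D Proof of Theorem 4

**Proof:** Put $\mu=1-1/k$. Consider $a$ removals and $b$ insertions with $a+b<r_\infty$, and let $\sigma=\mu^{-a}\in[1,1+\gamma]$.

Fix a rival class, and let $g$ be the lead over it after the removals. A random subset avoids the removed samples with probability $\mu^a$. Hence $\gamma\le\mu^ag+1-\mu^a$, that is, $g\ge1-(1-\gamma)\sigma$. After the insertions, the lead is at least
$$\mu^b(1+g)-1\ge\mu^{a+b}\sigma\big(2-(1-\gamma)\sigma\big)-1\ge\mu^{a+b}(1+\gamma)-1>0 .$$
The middle inequality holds because
$$\sigma\big(2-(1-\gamma)\sigma\big)-(1+\gamma)=(\sigma-1)\big(1+\gamma-(1-\gamma)\sigma\big)\ge0.$$

Conversely, insert $b>r_\infty$ new samples, and let the learner output the runner-up whenever it sees one of them. The lead becomes $\mu^b(1+\gamma)-1<0$. $\square$

## E Proof of Theorem 5

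**Proof of part 1:** We may assume that $\varepsilon<1/4$. Maximize $\sum_u\min(1,X_u^*)$ over $x^*\ge0$ with $\sum_jx_j^*=k$, and let $V$ be the optimum.

Both conditions of Lemma 1 hold. The first follows by averaging the marginal gains against $x^*$. The second follows by rescaling $T$ to total mass $k$.

If $k<2d^{1/2+\varepsilon/2}$, the greedy algorithm covers at least $(1-e^{-1-1/(2k)})V$, which suffices.

Otherwise, apply Theorem 3 with $\varepsilon/2$, $\alpha=1/4$, $x=x^*/2$, unit weights, and $E=\{u:1/2\le X_u^*\le2\}$. If $E$ is empty, use a single round with intensities $x_j$ and take $\delta=\beta d^{-1/2}$.

By concavity, $1-e^{-X_u^*/2}\ge(1-e^{-1/2})\min(1,X_u^*)$ for every $u$. For $u\notin E$, property (b) gives coverage probability at least
$$1-e^{-0.495X_u^*}\ge(1-e^{-1/2}+0.04)\min(1,X_u^*).$$
Together with (c), this gives $\mathbb E\,\mathrm{cov}(T)\ge(1-e^{-1/2}+\delta)V$. Lemma 1 with $r=k$ yields the ratio $1-1/e+\delta/22\ge1-1/e+d^{-1/2-\varepsilon}$. Repetition amplifies the success probability. $\square$

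**Proof of part 2:** We use the following form of Label Cover hardness (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). An instance is a biregular bipartite graph on $A\cup B$, with a map $\pi_{ab}:\Sigma_A\to\Sigma_B$ on each edge. A labeling satisfies $ab$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$. For every fixed $\rho\le1/2$, with alphabets of size $\rho^{-O(1)}$, it is NP-hard to distinguish fully satisfiable instances from those where at most a $\rho$ fraction of edges can be satisfied.

Put $K=\lceil\sqrt d\rceil$, $\rho=K^{-7}$ and $k=|A|$. Create one set for each pair $(a,\sigma)\in A\times\Sigma_A$.

Sample $M=\lfloor kd/2\rfloor$ independent elements. Each consists of a uniform $b\in B$, independent uniform neighbors $a_1,\dots,a_K$ of $b$, and a uniform map $g:\Sigma_B\to\{1,\dots,K\}$. The element belongs to the set $(a_s,\sigma)$ whenever $g(\pi_{a_sb}(\sigma))=s$. It lies in any given set with probability at most $1/k$. Finally, truncate every set to size at most $d$.

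*Completeness.* Before truncation, the $k$ sets of a satisfying labeling cover all elements. Each of them loses $e^{-\Omega(d)}$ elements in expectation. With probability at least $0.9$, they still cover $M-k=(1-O(1/d))M$ elements.

*Soundness.* A choice of $k$ sets gives each $a$ a list $\mathcal L_a$ of labels, and the lists have average size 1. For a random element, some $\mathcal L_{a_s}$ is longer than $K^2$ with probability at most $1/K$.

For $s\ne s'$, let $\zeta$ be the probability that both lists have size at most $K^2$ and their projections to $b$ intersect. Label each $a$ randomly from its list. Label each $b$ by projecting a random label from the list of a random neighbor. This satisfies at least a $\zeta/K^4$ fraction of edges in expectation, so $\zeta\le K^{-3}$.

Hence the $K$ projected lists are pairwise disjoint with probability at least $1-2/K$. When they are, the element is uncovered with probability at least $(1-1/K)^{\sum_s|\mathcal L_{a_s}|}$ over $g$. By Jensen's inequality, the overall probability of being uncovered is at least
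$$(1-1/K)^K-2/K\ge1/e-3/K .$$

There are at most $(e|\Sigma_A|)^k=e^{O(k\ln d)}$ choices of $k$ sets. By Hoeffding's inequality and a union bound, with probability at least $0.9$ none of them covers more than $\big(1-1/e+O(\sqrt{\ln d/d})\big)M$ elements. Truncation only lowers coverage. An algorithm with the stated ratio would therefore distinguish the two cases. $\square$
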